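\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qeq}{q_{\mathrm{eq}}}
\newcommand{\qchain}{q_{\mathrm{chain}}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

\title{A Square-Root Selection Law for Reordered Gibbs Sampling\\ of the Curie--Weiss Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealed Gibbs sampling can give the two modes of the Curie--Weiss model the
wrong proportions. With $N$ spins in a field of order $1/N$, the selection law
of Ali, Khan and Ahmad says that a linear cooling ramp of $T$ sweeps retains a
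fraction $c$ of order $T^{1/4}N^{-1/2}$ of the model's log-odds. We determine
how far this can be improved by a sampler that may choose the order of its
updates and may reheat, but is not told the field and keeps its inverse
temperature bounded. For $T=N^\theta$ with $0<\theta\le1$, the best $c$ is
$\sqrt{T/N}$, up to a factor $N^{o(1)}$. With $N(\log N)^{O(1)}$ sweeps the
error disappears: we construct a random list of single-spin Gibbs updates, at
two temperatures, whose sample converges to the model in total variation, from
every start and uniformly in the field. The list is drawn before the run and
never looks at the configuration. It quenches most spins repeatedly and stores
the outcomes in $N^{1/3+o(1)}$ slowly updated ones. Conversely, reaching a
small error $\eps\ge N^{-2/5}$ in all weak fields takes at least of order
$N\log(1/\eps)$ sweeps, even for a sampler that inspects the configuration
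before each update.
\end{abstract}

\begin{table}[!ht]
\centering
\caption{\textbf{How the samples recover the model's preference.} The sampler
divides the spins into four groups. Sizes omit logarithms and are for a fixed
error.}
\label{tab:groups}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Group & Size & Role\\
\midrule
Bulk $V$ & all other spins & selects a mode, again and again\\
Amplifier $R$ & $N^{1/3}$ & combines many selections into a more sensitive one\\
Dither $D$ & $N^{1/6}$ & adds a random offset that makes the response linear\\
Memory $M$ & $N^{1/6}$ & equilibrates, with the log-odds of the whole model\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}
\label{sec:intro}

A sampler for a distribution with two separated modes has two tasks. It must
find the modes, and it must divide its runs between them in the right
proportions. In the Curie--Weiss (CW) model without a field, symmetry takes
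care of the second task, and annealed Gibbs sampling succeeds in polynomial
time \citep{he2026}. A weak field removes the symmetry. \citet{ali2026}
measured the resulting error by $c$, the ratio of the samples' log-odds between
the modes to those of the model. Using the selection probability of
\citet{kondepudinelson1983} and \citet{kondepudigao1987}, they derived and
checked numerically a law for linear cooling ramps: after $T$ sweeps of $N$
spins, $c$ is of order $T^{1/4}N^{-1/2}$. Their derivation assumes $T\ll N$,
and at the end of this range $c$ is still only of order $N^{-1/4}$. We ask how
much of this loss belongs to Gibbs updates as such, and how much to the way a
ramp arranges them.

The updates impose one limit. Each depends on the field only weakly, so a run
of $T$ sweeps carries little information about it, and $c$ is at most of order
$\sqrt{T/N}$. We show that this limit is attained, up to logarithms, for
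$T=N^\theta$ and every $\theta$ between $0$ and $1$. The fourth root of the
time thus becomes a square root. The construction lets the model act on itself.
If a few spins are held fixed while the rest are heated and cooled, the rest
select a mode, and one held spin can record it. The held spins then behave like
a smaller CW model in the same total field. A smaller model is more sensitive
to that field, and the step can be repeated.

Sensitivity alone does not give the right proportions. Our main result is a
list of updates that does, in $N$ sweeps up to logarithms
(Table~\ref{tab:groups}). Its two ingredients are a way to remove the barrier
between the modes of the held spins, and an identity which shows that their
log-odds are nevertheless those of the full model. The list contains no
accept--reject step and no importance weights, and the same list serves every
field. At a fixed temperature, replacing the random scan by a systematic one
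changes the mixing time only polynomially \citep{gaitonde2024}, and for this
model that time is exponential \citep{llp2010}. With reheating and unequal
update frequencies, the time becomes polynomial, and choosing the updates by
feedback could save at most logarithmic factors more.

\section{Background}
\label{sec:model}

\paragraph{The Curie--Weiss model.}
We fix a target inverse temperature $\beta>1$. The model on
$x\in\{-1,+1\}^N$ with field $G$ is
\[
 \pi(x)\propto\exp\Big[\frac{\beta}{2(N-1)}\sum_{i\ne j}x_ix_j
 +\beta G\sum_ix_i\Big].
\]
We write $h=(N-1)G$ and call the field \emph{weak} if $|h|\le H$ for a constant
$H$. In a weak field the magnetization $m=N^{-1}\sum_ix_i$ has its modes at
$\pm\mu$, where
\[
 \mu=\tanh(\beta\mu)\in(0,1),\qquad \lambda=\beta\mu=\artanh\mu .
\]
By concavity of $\tanh$ on the positive axis, $\beta(1-\mu^2)<1$.

\paragraph{Updates, schedules and feedback.}
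An \emph{update} of site $i$ at inverse temperature $b\ge0$ redraws $x_i$ with
mean
\begin{equation}
 \tanh\Big[\frac{b}{N-1}\Big(h+\sum_{j\ne i}x_j\Big)\Big].
 \label{eq:update}
\end{equation}
A \emph{reset} is an update at $b=0$, and a \emph{sweep} is $N$ updates. A
\emph{schedule} is a random list of pairs $(i,b)$ of fixed length. It is drawn
before the run, from a law that does not depend on $G$. A cooling ramp with
uniformly chosen sites is one example. A \emph{feedback rule} also makes a
fixed number of updates and is not told $G$, but may choose each pair $(i,b)$
from the whole past of the run and its own random numbers. It is
\emph{symmetric} if reversing all spins in the past does not change its choice.
Every schedule is a symmetric feedback rule. Unless we say otherwise, runs
start from independent unbiased spins.

\paragraph{What we measure.}
The \emph{sample} is the last configuration of a run. Its law averages over the
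schedule as well as the redraws. Following \citet{ali2026}, we let $\qchain$
and $\qeq$ be the probabilities of $m>0$ given $m\ne0$ for the sample and for
$\pi$, and for $h\ne0$ we put
\[
 c=\frac{\logit\qchain}{\logit\qeq},\qquad \logit q=\log\frac q{1-q}.
\]
In a weak field the denominator is (Appendix~\ref{app:law})
\begin{equation}
 \logit\qeq=2h\,\big(\lambda+O(N^{-2/5})\big).
 \label{eq:qeq}
\end{equation}

\paragraph{Conventions.}
Throughout, $N$ is large, $L=\log N$ and $\delta=N^{-2/5}$. The positive
constants $C$ and $\kappa$ may change from line to line. They depend on fixed
parameters such as $\beta$ and $H$, but not on $N$ or on the error $\eps$. A
quantity is \emph{negligible} if it decays faster than every power of $N$, and
an event holds \emph{with overwhelming probability} (w.o.p.) if its complement
has negligible probability. A statement for $u=O(N^{3/5})$ holds uniformly on
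$|u|\le C'N^{3/5}$ for each fixed $C'$. We write $S_A=\sum_{i\in A}x_i$.

\section{The square-root law}
\label{sec:law}

We first find the largest $c$ that a given number of sweeps allows.

\begin{theorem}
\label{thm:law}
Fix $\beta>1$ and $h\ne0$.
\begin{enumerate}
\item[(a)] Fix $B<\infty$. Every symmetric feedback rule with $b\le B$ and
$T\le N$ sweeps has $|c|\le C\sqrt{T/N}$.
\item[(b)] Fix $\theta\in(0,1)$. Some schedule with $b\in\{0,\beta\}$ and at
most $N^\theta L^C$ sweeps has $c\ge N^{(\theta-1)/2}L^{-C}$.
\end{enumerate}
Hence, for $B\ge\beta$ and $0<\theta\le1$, the supremum of $c$ over schedules
with $b\le B$ and at most $N^\theta$ sweeps is $N^{(\theta-1)/2+o(1)}$.
\end{theorem}

The last sentence follows by using (b) with exponents just below $\theta$.
Part (a) is a short information bound (Appendix~\ref{app:lower}). The rest of
this section builds the schedule of part (b).

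\paragraph{Detectors.}
Let the \emph{bulk} $V$ be a set of $N-O(N^{3/5})$ sites. A \emph{detector} has
a \emph{workspace} $A\supseteq V$. A \emph{call} of the detector at a
\emph{target} $i\notin A$ is a schedule on $A\cup\{i\}$ that begins by
resetting these sites. It is the same for all targets up to renaming, and is
drawn afresh each time. Its number of updates is the \emph{cost} $W$. By
Eq.~\eqref{eq:update}, the outcome depends on the field and on the earlier
configuration only through the \emph{input}
\[
 u=h+\sum_{j\notin A\cup\{i\}}x_j .
\]
We describe the outcome by the final means
\[
 f(u)=\E_u\,x_i,\qquad g(u)=\E_u\sign S_V .
\]
Both are defined for all real $u$, and are odd and nondecreasing
(Lemma~\ref{lem:response}). To the spins outside $A$, a call is therefore a
single update in which the \emph{response} $f$ replaces the hyperbolic tangent.
The detector has \emph{resolution} $r$ if
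\begin{enumerate}
\item[(D1)] $f(u)\ge\kappa u/r$ and $g(u)\ge\kappa u/r$ for $3\le u\le r$;
\item[(D2)] $f(u)=\mu+O(\delta)$ and $1-g(u)$ is negligible for
$rL\le u=O(N^{3/5})$;
\item[(D3)] w.o.p.\ the call ends with $|S_V|\ge\mu N/2$, for $u=O(N^{3/5})$.
\end{enumerate}
An ordinary update needs an input of order $N$ to bias a spin appreciably. A
call needs only an input of order $r$.

\paragraph{Selection by the bulk.}
The first detector uses the selection mechanism of a ramp, but waits at the
transition. After the reset, it \emph{holds}: it makes $\lceil N^2/r^2\rceil$
updates at uniform sites of $V$, each at $\beta$ with probability
$(N-1)/(\beta(|V|-1))$ and at $0$ otherwise. This mixture cancels the part of
the drift of $S_V$ that is linear in $S_V$. It then \emph{quenches}, with
$\lceil NL^5\rceil$ updates at $\beta$ at uniform sites of $V$. Finally it
updates the target at $\beta$.

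\begin{proposition}
\label{prop:bulk}
For $N^{1/4}L^2\le r\le N^{1/2}L^{-3}$, this detector has resolution $r$ and
cost $O(N^2/r^2)$.
\end{proposition}

The analysis stops near $r=N^{1/4}$, a hold of $\sqrt N$ sweeps, because the
cubic term of the drift then becomes as strong as the noise. To go further we
stop treating the spins alike.

\paragraph{Amplification.}
Take a detector of resolution $r$, and add to its workspace an \emph{amplifier}
$R$ of $n=\lceil rL^2\rceil$ sites. After the reset, the new detector makes
$\lceil nL^2\rceil$ calls of the old one at uniform sites of $R$, and then one
at the target. Since $n\gg r$, these calls quench $R$ as if it were a cold CW
model of $n$ spins. The noise that competes with the input is now the initial
imbalance of $R$, which is only of order $\sqrt n$.

\begin{proposition}
\label{prop:amp}
Fix $\alpha>0$. If the old detector has cost $W$ and resolution
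$r\in[N^\alpha,N^{1/2}]$, the new one has cost $O(nL^2W)$ and resolution
$\sqrt n$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:law}. Amplification halves
the exponent of $r$ and multiplies $Wr^2$ by only $O(L^6)$.

\paragraph{Proof of Theorem~\ref{thm:law}(b).}
By symmetry let $h>0$. Put $a=(1-\theta)/2$ and choose an integer $k\ge0$ with
$2^ka\in(1/4,1/2]$. Start from the bulk detector of resolution $N^{2^ka}L^{-3}$
and amplify it $k$ times. The amplifiers use $O(\sqrt N)$ sites. We keep one
more site as the target and put all others in the bulk. The result has
resolution $r$ within a factor $L^C$ of $N^a$, and cost $W\le N^2L^C/r^2$,
which is at most $N^\theta L^C$ sweeps.

The schedule is one call, whose input is $h$. Lemma~\ref{lem:response} gives
$|g''|\le CW/N^2\le L^C/r^2$. Since $g(0)=0$, (D1) gives
\[
 \frac{g(h)}h\ge\frac{g(3)}3-O(L^C/r^2)\ge\frac\kappa r .
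\]
By (D3), w.o.p.\ $m$ is nonzero and has the sign of $S_V$. So $2\qchain-1$
differs negligibly from $g(h)$, and Eq.~\eqref{eq:qeq} gives $c\ge\kappa/r$.
\qed

\section{Correct proportions from a slow memory}
\label{sec:memory}

We now ask for the model itself, and so for $c\to1$.

\begin{theorem}
\label{thm:main}
Fix $\beta>1$. For large $N$ and $N^{-1/40}\le\eps\le1/4$ there is a schedule,
depending only on $N$, $\beta$ and $\eps$, with $b\in\{0,\beta\}$ and at most
\[
 N(\log N)^{12}\,\eps^{-C_\beta}
\]
sweeps, such that for every $H$, every $|h|\le H$ and every starting
configuration, the law of the sample is within total variation distance
$C_{\beta,H}\,\eps$ of $\pi$. For $\eps=1/\log N$, the distance tends to zero
uniformly over all starts and all $G\in\mathbb R$.
\end{theorem}

\paragraph{Why the log-odds come out right.}
Suppose that the sites outside a detector's workspace form a \emph{memory} of
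$n$ spins, and that we call the detector repeatedly at uniform sites of the
memory. If the response is $F$, the sum of the memory is a birth--death chain.
By detailed balance its stationary law $\nu$ satisfies
\begin{equation}
 \psi(s):=\log\frac{\nu(s+1)}{\nu(s-1)}
 =2\artanh F(s+h)-2\artanh\frac s{n+1}.
 \label{eq:balance}
\end{equation}
When we add these steps between the states $-s$ and $s$, the second terms
cancel. Since $F$ is odd, most of the first terms cancel too:
\begin{equation}
 \log\frac{\nu(s)}{\nu(-s)}\approx\int_{-s}^s\artanh F(t+h)\,dt
 =\int_{s-h}^{s+h}\artanh F(t)\,dt .
 \label{eq:area}
\end{equation}
If $F$ has saturated at $\mu$ near $s$, the right side is
$2h\artanh\mu=2\lambda h$. These are the log-odds of the full model,
Eq.~\eqref{eq:qeq}, and they do not depend on the shape of $F$ in between. We
may therefore choose that shape to make the memory mix quickly.

\paragraph{Removing the barrier.}
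By Eq.~\eqref{eq:balance}, the memory meets no barrier where $F(u)$ is within
$O(1/n)$ of $u/(n+1)$. A detector's response is close to a step, but a step
becomes linear when a uniform random offset is added to its input. We produce
the offset with Gibbs updates. A quench without a hold is so insensitive to the
input that the bulk acts as a fair coin, and copying this coin into a random
fraction of a set of \emph{dither} spins gives them a nearly uniform sum. The
loss of the field's preference in a fast quench, which is the source of the
error on a ramp, is here what we need. A rare offset of nearly maximal size
adds a shallow well at each end of the linear range, and the wells keep the
memory where $F$ is nearly saturated.

\paragraph{The schedule.}
Let $n$ be the smallest even integer that is at least $N^{1/6}L^3/\eps$, and put
\begin{equation}
 K=\Big\lceil\frac{8\log(1/\eps)}{\mu^2\eps}\Big\rceil,\qquad d=n-K,\qquad
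 \eta=\frac K{n+1},\qquad C_1=\frac{32}{\mu(1-\mu)} .
 \label{eq:parameters}
\end{equation}
Divide the sites into a memory $M$ of size $n$, a dither $D$ of size $d$, an
amplifier $R$ of size $\lceil N^{1/3}L^2\rceil$, and the bulk $V$. The
\emph{sharp detector} is the bulk detector of resolution $N^{1/3}$, amplified
once with $R$. A \emph{dithered call} at $i\in M$ has four steps.
\begin{enumerate}
\item Reset $V\cup R\cup D\cup\{i\}$ and quench the bulk.
\item With probability $1-\eta$ draw $p$ uniformly from $[0,1]$. Otherwise set
$p=1-\eps$.
\item Update each site of $D$ once, independently at $\beta$ with probability
$p$ and at $0$ otherwise.
\item Call the sharp detector at $i$.
\end{enumerate}
The schedule of Theorem~\ref{thm:main} resets all sites and makes
$\lceil n^2L^2\eps^{-C_1}\rceil$ dithered calls at uniform sites of $M$. It
then resets $D$ and calls the sharp detector at one site of $D$, which gives
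the bulk the sign of the memory. It ends with $2\lceil NL^5\rceil$ updates at
$\beta$ at uniform sites of the whole model. None of these choices depends on
the configuration. Appendix~\ref{app:memory} proves the theorem.

\paragraph{A matching lower bound.}
The factor $N$ in Theorem~\ref{thm:main} cannot be improved, and no sampler of
this kind becomes exact in $O(N)$ sweeps (Appendix~\ref{app:lower}).

\begin{theorem}
\label{thm:lower}
Fix $\beta>1$ and $B<\infty$. There are $\kappa,\eps_0>0$ such that, for large
$N$ and $N^{-2/5}\le\eps\le\eps_0$, a feedback rule with $b\le B$ whose sample
is within total variation distance $\eps$ of $\pi$ for all $|h|\le1$ makes at
least $\kappa N\log(1/\eps)$ sweeps.
\end{theorem}

\section{Limitations and related work}
\label{sec:limits}

Our results are asymptotic. The exponent $C_\beta$ is large, and we claim no
gain at the sizes simulated by \citet{ali2026}. The bounds agree in their power
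of $N$, but not in their logarithms or their dependence on $\eps$. The
construction uses the fact that every spin feels the others only through their
sum. A CW model with a known field can of course be sampled directly; our
subject is what Gibbs updates can do. The guarantee averages over the schedule,
which must be redrawn for each run, as the sites of a random scan are.

Reheating cannot be dropped from Theorem~\ref{thm:main}. At $G=0$, updates at
$\beta$ preserve $\pi$, and $\pi(|m|\le\mu/2)\le e^{-\kappa N}$. By a union
bound, any schedule of such updates started from $\pi(\cdot\mid m>\mu/2)$ is
likely to keep its sign for exponentially many steps.

\paragraph{Related work.}
\citet{he2026} prove that annealed Gibbs sampling of the zero-field CW model
reaches relative entropy $\eps$ in $O(N^5/\eps)$ expected updates at fixed
$\beta$. For coexisting modes whose weights no symmetry determines, their
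method is given the weights at initialization. The swapping algorithm mixes
rapidly on the CW model \citep{madras2003}, and a variant handles a field
\citep{bhatnagar2004}; both accept or reject changes of temperature by
inspecting configurations. \citet{neal2001} repairs estimates by weighting the
runs. \citet{he2016} and \citet{gaitonde2024} compare scan orders at a fixed
temperature. We know of no earlier polynomial-length schedule, in the sense of
Section~\ref{sec:model}, that gives the correct proportions in a weak field.

Several ingredients have precedents elsewhere. Linearizing a threshold with a
random offset is dithering \citep{schuchman1964}. Flattening the barrier between
two phases is the aim of multicanonical sampling \citep{berg1992}, which changes
the sampled distribution to achieve it. A counter with sticky ends is the
finite-memory hypothesis test of \citet{hellman1970}. Fast mixing within one
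mode is due to \citet{llp2010}, and we include a proof of the weak form that we
use.

\paragraph{Conclusion.}
In the CW model, the fourth-root law is a property of the linear ramp. Gibbs
updates at bounded inverse temperature allow a square-root law, and in $N$
sweeps up to logarithms they give the correct proportions without feedback.
Whether some order of updates does the same in models with short-range
interactions, or with many modes, remains open.

\appendix

\section{Derivation of the square-root law}
\label{app:law}

\paragraph{Equilibrium log-odds.}
Let $|h|\le H$. By Stirling's formula, the probability of a magnetization $m$
is proportional to $\exp(N[\beta m^2/2-\int_0^m\artanh y\,dy]+O(L))$. The
bracket is maximal exactly at $\pm\mu$, where its second derivative is
negative. So $\big||m|-\mu\big|\le\delta$ w.o.p.\ under $\pi$. Each mode has
probability at least $\kappa$, since $\pi(x)/\pi(-x)$ is bounded. As in
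\citet{ali2026}, $\logit\qeq=\Gamma(\beta NG)-\Gamma(-\beta NG)$, where
$\Gamma$ is the cumulant generating function of $m$ given $m>0$ at zero field.
Between these arguments, $\Gamma'$ is the mean of $m$ given $m>0$ in a weak
field, which is $\mu+O(\delta)$. This proves Eq.~\eqref{eq:qeq}.

\paragraph{Dependence on the input.}
The following properties hold for every schedule that starts with a reset.

\begin{lemma}
\label{lem:response}
Consider a schedule of $W$ updates with $b\le\beta$ on a set $A$, which begins
by resetting $A$. Let $P_u$ be the law of the final spins in $A$ when
$h+\sum_{j\notin A}x_j=u$. Then $P_{-u}$ is the mirror image of $P_u$, and
$P_u$ is stochastically increasing in $u$. For every $|\varphi|\le1$,
\[
 |\partial_u\E_u\varphi|\le C\sqrt W/N,\qquad
 |\partial_u^2\E_u\varphi|\le CW/N^2 .
\]
\end{lemma}

\begin{proof}
Condition on the list. The mean in Eq.~\eqref{eq:update} is odd under joint
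reversal of $u$ and the spins, and is nondecreasing in each of them. This gives
the symmetry. It also gives the monotonicity, if two runs use the same uniform
variable for each redraw.

Let update $t$ produce the spin $y_t$ with conditional mean $\tanh\vartheta_t$.
The log-likelihood $\ell$ of the run satisfies
\[
 \partial_u\ell=\sum_t\frac{b_t}{N-1}(y_t-\tanh\vartheta_t),\qquad
 |\partial_u^2\ell|\le\frac{\beta^2W}{(N-1)^2}.
\]
The first sum has martingale differences as terms, so
$\E(\partial_u\ell)^2\le\beta^2W/(N-1)^2$. The two derivatives of
$\E_u\varphi$ are $\E[\varphi\,\partial_u\ell]$ and
$\E[\varphi((\partial_u\ell)^2+\partial_u^2\ell)]$.
\end{proof}

\paragraph{Growth of an imbalance.}
By the \emph{drift} of a process we mean the conditional mean of its next step.

\begin{lemma}
\label{lem:growth}
Fix $\alpha,\rho\in(0,1]$, and let $N^\alpha\le n\le N$ and
$\rho n\le\omega\le2n$. Let $X_t$ be an adapted process with steps in $[-2,2]$,
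whose drift is at least $\rho\min(X_t,\omega-X_t)/n$ whenever
$\sqrt n\le X_t\le\omega$.
\begin{enumerate}
\item[(a)] If $X_0\ge z\sqrt n$ with $z\ge2$, then $X_t\ge\omega-\sqrt nL$ for
some $t\le nL^2$, except with probability $Ce^{-\kappa z^2}$ plus a negligible
term.
\item[(b)] W.o.p., once $X_t\ge\omega-\sqrt nL$, the process stays above
$\omega-2\sqrt nL$ up to time $N^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start at a point $x$ with $\ell=\min(x,\omega-x)\ge2\sqrt n$. On the interval
$(x-\ell/2,x+\ell/2)$ the drift is at least $v=\rho\ell/(2n)$. By Hoeffding's
lemma, $\exp(-vX_t/4+v^2t/8)$ is a supermartingale until $X$ leaves the
interval. So $X$ leaves at the bottom with probability at most $e^{-v\ell/8}$,
and the same bound holds for its not leaving within $\lceil4n/\rho\rceil$
steps. Call this a \emph{stage}, and say that it fails in either case. It fails
with probability at most $2e^{-\rho\ell^2/(16n)}$.

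For (a), run stages until $X\ge\omega-\sqrt nL$. A successful stage multiplies
$x$ by at least $3/2$ if $x\le\omega/2$, and at least halves $\omega-x$
otherwise. There are thus $O(L)$ stages, which take $O(nL)$ steps. Those of the
first kind have $\ell\ge(3/2)^jz\sqrt n$ for $j=0,1,\dots$, and the others have
$\ell\ge\sqrt nL$. Summing the failure probabilities gives (a).

If (b) fails, consider the last time before the fall at which
$X\ge\omega-\sqrt nL$. The stage that starts one step later has
$\sqrt nL<\ell\le\sqrt nL+2$ and fails. A union bound over the $N^3$ possible
starting times gives (b).
\end{proof}

\paragraph{The quench.}
The next lemma says that a quench ends in a mode, and that a clear initial
imbalance decides which.

\begin{lemma}
\label{lem:quench}
Update uniform sites of a set $V$ of $N-O(N^{3/5})$ sites at $\beta$, with
$h+\sum_{j\notin V}x_j=w=O(N^{3/5})$. Let $S_t$ be the sum over $V$ after $t$
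updates. From every start, w.o.p.\ there is a sign $\zeta$ such that
\[
 S_t=\zeta\mu N+O(N^{3/5})\qquad\text{for all }NL^5\le t\le N^2 .
\]
There is a number $s_0=O(|w|)$ such that, if $|S_0-s_0|\ge\sqrt NL$, then
w.o.p.\ $\zeta=\sign(S_0-s_0)$.
\end{lemma}

\begin{proof}
The drift of $S$ is $\phi(S/N)+O(1/N)$, where
\[
 \phi(y)=\tanh\frac{\beta(Ny+w)}{N-1}-\frac{Ny}{|V|}.
\]
On $[-1,1]$, $\phi$ is within $O(\delta)$ in the $C^1$ norm of
$\tanh(\beta y)-y$, whose zeros $-\mu,0,\mu$ are simple. So $\phi$ has exactly
three zeros $s_-/N$, $s_0/N$ and $s_+/N$, has the same pattern of signs, and is
at least $\kappa$ times the distance to the nearest zero in absolute value.
Here $s_\pm=\pm\mu N+O(N^{3/5})$, and $s_0=O(|w|)$ because $\phi(0)=O(|w|/N)$.

Lemma~\ref{lem:growth}, with $n=N$, therefore applies to $X=2N-S$ with
$\omega=2N-s_+-\sqrt N$, and to $X=S-s_0$ with $\omega=s_+-s_0-\sqrt N$. It
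applies likewise on the negative side. The first choice and its counterpart
show that w.o.p.\ $s_--3\sqrt NL\le S_t\le s_++3\sqrt NL$ for
$NL^2\le t\le N^2$. The second choice and its counterpart then prove both claims
when $|S_0-s_0|\ge\sqrt NL$.

For a general start, fix $z$ so that Lemma~\ref{lem:growth}(a) fails with
probability at most $1/2$. While $|S-s_0|<z\sqrt N$, an update changes $S$ with
probability $1/2-o(1)$, and $(S-s_0)\phi(S/N)\ge0$. So $(S-s_0)^2$ has drift at
least $1$, and $S$ leaves this range in mean time $O(N)$. Each block of
$2\lceil NL^2\rceil$ updates thus reaches the level of
Lemma~\ref{lem:growth}(a), on one side or the other, with conditional
probability at least $1/4$. More than $L^2$ blocks precede time $NL^5$, so
w.o.p.\ one of them does. Lemma~\ref{lem:growth}(b) keeps $S$ there.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:bulk}.}
Let $n=|V|$ and $J=\lceil N^2/r^2\rceil$. Since $J\ge NL^6$, the cost is
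$O(J)$. The bulk feels $w=u+\xi$, where $\xi=\pm1$ is the reset target.
Lemma~\ref{lem:quench} gives (D3) and, for $u=O(N^{3/5})$,
\begin{equation}
 f(u)=\E\tanh\frac{\beta(S_V+u)}{N-1}=\mu g(u)+O(\delta).
 \label{eq:fg}
\end{equation}

Let $0\le u\le rL$, and let $S_t$ be the bulk sum during the hold. An update of
site $j$ gives a spin of mean $v/(n-1)+O(|v|^3/N^3)$, where $v=S_t+w-x_j$.
Averaging over $j$ and subtracting the mean $S_t/n$ of the old spin gives
\[
 S_t=S_0+\frac{tw}{n-1}+Z_t
 +O\Big(N^{-3}\sum_{s<t}(|S_s|+|w|+1)^3\Big),
\]
where $Z$ is a martingale with steps in $[-4,4]$. By Azuma's inequality,
w.o.p.\ $|S_0|\le\sqrt NL$ and $\max_{t\le J}|Z_t|\le\sqrt JL/4$. The upper
bound on $r$ gives $|w|+\sqrt NL=o(\sqrt J)$. As long as $|S_s|\le2\sqrt JL$,
the last term is $\sqrt J\,O(NL^3/r^4)=o(\sqrt J)$, by the lower bound on $r$.
By induction on $t$, w.o.p.\ $|S_t|\le2\sqrt JL$ throughout the hold, and
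\[
 \frac{S_J}{\sqrt J}=(1+o(1))\frac ur+\frac{Z_J}{\sqrt J}+o(1).
\]

At $u=rL$ this gives $S_J\ge\sqrt JL/2$ w.o.p. By Lemma~\ref{lem:quench},
$1-g(rL)$ is negligible. Monotonicity and Eq.~\eqref{eq:fg} give (D2).

Now let $u=zr$ for a fixed $z\in(0,1]$. The steps of $Z$ are bounded, and
w.o.p.\ all have conditional variance $2+o(1)$. By the martingale central limit
theorem \citep[Corollary~3.1]{hall1980}, $Z_J/\sqrt J$ converges in law to
$\mathcal N(0,2)$. Lemma~\ref{lem:quench} then gives
$g(zr)\to2\Phi(z/\sqrt2)-1>z/2$, where $\Phi$ is the Gaussian distribution
function. Hence $f(zr)\ge\mu z/2$ for large $N$. Since $f(0)=0$ and
$|f''|\le C/r^2$ by Lemma~\ref{lem:response},
\[
 \frac{f(u)}u\ge\frac{f(zr)}{zr}-\frac{Cz}r\ge\frac{\mu/2-Cz}r
 \qquad(0<u\le zr).
\]
Choose $z$ with $Cz\le\mu/4$. Monotonicity extends the bound to $u\le r$ with a
smaller constant. The same argument applies to $g$, which proves (D1). \qed

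\paragraph{Proof of Proposition~\ref{prop:amp}.}
Let $f,g$ belong to the old detector and $\tilde f,\tilde g$ to the new one.
Let $S_t$ be the sum over $R$ after $t$ calls, and put $t_*=\lceil nL^2\rceil$.
A call at $j\in R$ has input $w+S_t-x_j$, where again $w=u+\xi$, and the last
call has input $u+S_{t_*}$. So
\[
 \tilde f(u)=\E f(u+S_{t_*}),\qquad \tilde g(u)=\E g(u+S_{t_*}).
\]
The bound on the cost is immediate, and (D3) is inherited because
$n=O(N^{3/5})$.

By (D1) and monotonicity, $f(v)\ge\kappa v/(rL)$ for $3\le v\le rL$. By (D2),
$f(v)\ge\mu/2$ for $v\ge rL$. Thus $nf(v)\ge\min(2v,\mu n/2)$ for all $v\ge3$.
If $w\ge0$, the drift of $X=S+w$ at $X\ge4$ is at least
\[
 f(X-1)-\frac Xn\ge\frac1n\min\Big(X-2,\ \frac{\mu n}2-X\Big).
\]
So Lemma~\ref{lem:growth} applies with $\omega=\mu n/2$ and $\rho=\mu/2$. If
$u\ge\sqrt nL$, then w.o.p.\ $X_0\ge\sqrt nL/2$, and hence w.o.p.\
$u+S_{t_*}\ge\mu n/4\ge rL$. This proves (D2).

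For (D1), let $3\le u\le\sqrt n$, and let $k$ be the largest even integer not
exceeding $u-1$, so that $k\ge2u/5$. By monotonicity,
$\tilde f(u)\ge\E f(k+S_{t_*})$, where $S$ now runs with $w=k$. Its
probabilities of a step up and a step down are
\[
 \frac{n-S}{4n}\big(1+f(S+k+1)\big),\qquad
 \frac{n+S}{4n}\big(1-f(S+k-1)\big).
\]
Let $S'$ be the chain with $w=0$. When $S+k\le n$, these probabilities are
respectively at least and at most those of $S'$ at the state $S+k$. When
$S+k>n$, one step leaves $S+k\ge n$. The kernel of $S'$ is stochastically
monotone, since $f$ is nondecreasing. By induction, $\min(S_t+k,n)$
stochastically dominates $S'_t$ started from $\min(S_0+k,n)$.

Put $\Psi(s)=\E[f(S'_{t_*})\mid S'_0=s]$, and extend it as a constant beyond
each of $\pm n$. It is odd and nondecreasing. By Lemma~\ref{lem:growth}, there
is a constant $z$ with $\Psi(s)\ge\mu/4$ for $s\ge z\sqrt n$. Since $S_0$ is a
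sum of $n$ unbiased spins,
\begin{align*}
 \tilde f(u)\ge\E\Psi(S_0+k)
 &=\sum_{s>0}\Psi(s)\big[\Pr(S_0=s-k)-\Pr(S_0=s+k)\big]\\
 &\ge\frac\mu4\Pr\big(z\sqrt n-k\le S_0<z\sqrt n+k\big)
 \ge\frac{\kappa k}{\sqrt n}.
\end{align*}
Here every bracket is nonnegative, the brackets with $s\ge z\sqrt n$ telescope,
and the last step is Stirling's formula. Replacing $f$ by $g$ in the last call
gives the same bound for $\tilde g$. \qed

\section{The memory}
\label{app:memory}

This appendix proves Theorem~\ref{thm:main}. We assume $|h|\le H$ except where
we say otherwise.

\paragraph{Sizes and cost.}
By Propositions~\ref{prop:bulk} and~\ref{prop:amp}, the sharp detector has cost
$W=O(N^{5/3}L^4)$, and its response satisfies
\begin{equation}
 f(v)=\mu+O(\delta)\quad\text{for }\sigma\le v=O(N^{3/5}),\qquad
 \sigma=\sqrt{|R|}\,L=O(N^{1/6}L^2).
 \label{eq:sharp}
\end{equation}
In particular $|f(v)|\le\mu+O(\delta)$ for $v=O(N^{3/5})$. A dithered call also
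costs $O(W)$. The whole schedule thus has
$O(n^2L^2\eps^{-C_1}W)=O(N^2L^{12}\eps^{-C_1-2})$ updates. This is the stated
number of sweeps, since a power of $1/\eps\ge4$ absorbs the constant. From
$\eps\ge N^{-1/40}$ we get
\begin{equation}
 n^2\delta=o(1),\qquad \sigma+K+\sqrt nL=o(\eps n),\qquad nW/N^2=o(\eps).
 \label{eq:scales}
\end{equation}
We write $a(t)=(1-t\eps)\mu n$, so that $a(2)\ge\mu n/2$.

\paragraph{The law of the dither.}
Consider a dithered call with input $|u|\le2n$. After the reset in step~1,
w.o.p.\ $|S_R|\le\sigma$, so the bulk is quenched with $w=O(n)$. By
Lemma~\ref{lem:quench}, w.o.p.\ it ends with $S_V=\zeta\mu N+O(N^{3/5})$. By
Lemma~\ref{lem:response} applied to $V$, the mean of $\zeta$ is
$O(n\sqrt{NL^5}/N)=O(n\delta)$. Each update at $\beta$ in step~3 then has
conditional mean $\zeta\mu+O(\delta)$. So, given $p$, the law of the dither is
within total variation distance $O(n\delta)=o(1/n)$ of the following one:
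choose $\zeta$ by a fair coin, and draw $d$ independent spins of mean
$\zeta p\mu$.

Under $\E_y$, let $\Sigma_k$ be a sum of $k$ independent spins of mean $y$. The
input in step~4 is $u+S_D$, so the response of the dithered call is
\begin{equation}
 F(u)=(1-\eta)F_0(u)+\eta F_1(u)+O(1/n),
 \label{eq:mixture}
\end{equation}
where
\[
 F_0(u)=\frac1{2\mu}\int_{-\mu}^{\mu}\E_yf(u+\Sigma_d)\,dy,\qquad
 F_1(u)=\frac12\sum_{y=\pm(1-\eps)\mu}\E_yf(u+\Sigma_d).
\]

\paragraph{The response.}
The function $F_1$ is odd and nondecreasing. In its definition, w.o.p.\
$\Sigma_d=\pm a(1)+o(\eps n)$. By Eqs.~\eqref{eq:sharp} and~\eqref{eq:scales},
\begin{equation}
 F_1(u)=O(\delta)\ \text{ for }|u|\le a(9/8),\qquad
 F_1(u)=\mu+O(\delta)\ \text{ for }a(7/8)\le u\le2n .
 \label{eq:Fone}
\end{equation}

For $F_0$, put $I(v)=\int_0^vf$ and $\bar f(v)=\frac12[I(v+1)-I(v-1)]$, and
define $\bar F_0$ as $F_0$ with $\bar f$ in place of $f$. Since $f$ is
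nondecreasing, $\bar F_0(u-1)\le F_0(u)\le\bar F_0(u+1)$. Differentiating in
the mean of one spin at a time gives
\[
 \frac d{dy}\,\E_yI(u+\Sigma_{d+1})=(d+1)\,\E_y\bar f(u+\Sigma_d).
\]
We integrate over $y$ and use that $I$ is even:
\[
 \bar F_0(u)=\frac1{2\mu(d+1)}\;
 \E_\mu\int_{\Sigma_{d+1}-u}^{\Sigma_{d+1}+u}f(v)\,dv .
\]
If $|u|\le a(1/8)+1$, then w.o.p.\ the range of integration lies above $\sigma$,
so $\bar F_0(u)=u/(d+1)+O(\delta)$. For all $0\le u\le2n+1$ the same expression
is an upper bound. By Eq.~\eqref{eq:parameters}, $(1-\eta)/(d+1)=1/(n+1)$. So
Eq.~\eqref{eq:mixture} gives
\begin{align}
 F(u)&=\frac u{n+1}+\eta F_1(u)+O(1/n)&&\text{for }|u|\le a(1/8),
 \label{eq:linear}\\
 F(u)&\le\min\Big(\mu,\ \frac u{n+1}+\eta\Big)+O(1/n)&&\text{for }0\le u\le2n .
 \label{eq:upper}
\end{align}

\paragraph{The stationary law.}
A dithered call erases its target and everything outside the memory. Observed
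between calls, $S_M$ is therefore exactly a birth--death chain on the even
integers in $[-n,n]$. For odd $s$, it moves from $s-1$ to $s+1$, and back, with
probabilities
\[
 \frac{n+1-s}{4n}\big(1+F(s+h)\big),\qquad
 \frac{n+1+s}{4n}\big(1-F(s+h)\big).
\]
Their ratio gives Eq.~\eqref{eq:balance}. On $[-(1+\mu)/2,(1+\mu)/2]$, the
derivative of $\artanh$ lies between $1$ and $2/(1-\mu)$. So
Eqs.~\eqref{eq:Fone}--\eqref{eq:upper} give, for odd $s>0$,
\[
 \psi(s)\le\frac Cn+\frac{4\eta}{1-\mu}\,\mathbf 1\{a(2)\le s\le a(0)\},
\]
and, if also $s\le a(1/4)$,
\[
 \psi(s)\ge-\frac Cn+2\eta\mu\,\mathbf 1\{s\ge a(3/4)\}.
\]
Reversing $h$ reflects the chain, so the same bounds describe its negative
side. Summing them over odd $s$ and using Eq.~\eqref{eq:parameters} gives three
estimates for states $s$ and $s'$:
\begin{align}
 \kappa\nu(0)\le\nu(s)&\le C\nu(0)&&\text{for }|s|\le a(2),\label{eq:flat}\\
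 \nu(s)&\ge\kappa e^{\mu^2\eps K/4}\nu(0)\ge\kappa\eps^{-2}\nu(0)
 &&\text{for }a(1/2)\le s\le a(1/4),\label{eq:well}\\
 \nu(s')&\le Ce^{4\mu\eps K/(1-\mu)}\nu(s)\le\Lambda\nu(s)
 &&\text{for $s$ between $0$ and $s'$},\label{eq:depth}
\end{align}
where $\Lambda=C\eps^{-C_1}$. Equation~\eqref{eq:well} covers at least
$\kappa\eps n$ states, so $\nu(0)\le C\eps/n$. Equation~\eqref{eq:flat} then
gives
\begin{equation}
 \nu\big(|s|\le a(2)\big)\le C\eps .
 \label{eq:middle}
\end{equation}

\paragraph{The log-odds of the memory.}
Put $\Theta=\artanh F$. Lemma~\ref{lem:response} applies to the whole dithered
call, and $|F|\le(1+\mu)/2$ on $[-2n,2n]$. So $|\Theta''|\le CW/N^2$ there. For
a state $s>a(2)$, the midpoint rule makes Eq.~\eqref{eq:area} precise:
\[
 \log\frac{\nu(s)}{\nu(-s)}=2\sum_{t\text{ odd},\,|t|<s}\Theta(t+h)
 =\int_{s-h}^{s+h}\Theta(t)\,dt+O(nW/N^2).
\]
On the range of integration, $F(a(2)-H)\le F\le\mu+O(1/n)$, so $F=\mu+O(\eps)$
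by Eq.~\eqref{eq:linear}. With Eq.~\eqref{eq:scales}, the right side is
$2\lambda h+O(\eps)$, uniformly in $s$. Put $q_*=1/(1+e^{-2\lambda h})$.
Together with Eq.~\eqref{eq:middle}, we get
\begin{equation}
 \nu\big(s>a(2)\big)=q_*+O(\eps),\qquad
 \nu\big(s<-a(2)\big)=1-q_*+O(\eps).
 \label{eq:weights}
\end{equation}

\paragraph{Mixing of the memory.}
For an edge $e$ between neighboring states, let $e_+$ be its end farther from
$0$. For any function $\varphi$, the Cauchy--Schwarz inequality along the path
from $0$ to $s$ and Eq.~\eqref{eq:depth} give
\[
 \operatorname{Var}_\nu\varphi\le\sum_s\nu(s)\big(\varphi(s)-\varphi(0)\big)^2
 \le n^2\Lambda\sum_e\nu(e_+)(\nabla_e\varphi)^2 .
\]
From every nonzero state the chain steps toward $0$ with probability at least
$\kappa$, so the last sum is at most $C$ times the Dirichlet form. The chain
also stays put with probability at least $\kappa$. Its absolute spectral gap is
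thus at least $\kappa/(n^2\Lambda)$. After the initial reset, w.o.p.\
$|S_M|\le a(2)$, and such states have $\nu(s)\ge\kappa/(n\Lambda)$ by
Eqs.~\eqref{eq:flat} and~\eqref{eq:depth}. After
$\lceil n^2L^2\eps^{-C_1}\rceil$ calls from such a state, the total variation
distance to $\nu$ is at most $C\sqrt{n\Lambda}\,e^{-\kappa L^2}$, which is
negligible.

\paragraph{Reading the memory.}
The schedule next resets $D$ and calls the sharp detector. W.o.p.\ the input is
$S_M+O(\sqrt nL)$. If $|S_M|>a(2)$, this exceeds $\sigma$ in magnitude. By (D2)
and (D3), w.o.p.\ the call then leaves $|m|\ge\mu/4$, with the sign of $S_M$.
By Eq.~\eqref{eq:weights}, at this point
\begin{equation}
 \Pr(m\ge\mu/4)=q_*+O(\eps),\qquad \Pr(m\le-\mu/4)=1-q_*+O(\eps).
 \label{eq:read}
\end{equation}

\paragraph{Mixing within a mode.}
Let $\pi_\pm=\pi(\cdot\mid\pm m\ge\mu/4)$. We claim that, uniformly over all
$h\ge-H$ and all configurations with $m\ge\mu/4$, the last $2\lceil NL^5\rceil$
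updates bring the law within a negligible distance of $\pi_+$.

Run a second copy from $\pi_+$, with the same sites and uniform variables. Each
copy dominates a run from the same start at $h=-H$. By Lemma~\ref{lem:quench},
w.o.p.\ both have $m\ge\mu-o(1)$ throughout the second half of the updates.
While this holds, if the copies differ at $\Delta$ sites, the redrawn spins
differ with probability at most $(\beta(1-\mu^2)+o(1))\Delta/N$. The chosen
site is one of the $\Delta$ with probability $\Delta/N$. Each update thus
multiplies the mean of $\Delta$ by at most $1-\kappa/N$, and w.o.p.\ the copies
meet. By stationarity, the law of the second copy is pointwise at most
$\pi/\pi(m\ge\mu/4)$. It also gives negligible mass to $m<\mu/4$, so it is
within a negligible distance of $\pi_+$. This proves the claim. The mirror
statement holds for $\pi_-$ and $h\le H$.

By Eq.~\eqref{eq:read}, the law of the sample is now within $O(\eps)$ of
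$q_*\pi_++(1-q_*)\pi_-$. By Eq.~\eqref{eq:qeq} and the concentration of $\pi$,
this mixture is within $O(\delta)$ of $\pi$. The initial reset makes the start
irrelevant. This proves the first assertion of Theorem~\ref{thm:main}.

\paragraph{Strong fields.}
Let $\eps=1/\log N$ and $h\ge H$. The probability of $m\ge\mu/4$ after the
memory is read is nondecreasing in $h$, by Lemma~\ref{lem:response}. So is
$\pi(m\ge\mu/4)$, because raising $h$ reweights $\pi$ by an increasing function
of $m$. By the result at $h=H$, both are at least $1-e^{-2\lambda H}-o(1)$. The
sample and $\pi$ are then each within $e^{-2\lambda H}+o(1)$ of $\pi_+$. The
case $h\le-H$ is symmetric. The supremum of the distance over all fields
therefore has upper limit at most $2e^{-2\lambda H}$, and $H$ is arbitrary.
\qed

\section{The lower bounds}
\label{app:lower}

In both proofs we condition on the rule's own random numbers. The pair $(i,b)$
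is then a function of the past spins that does not involve $h$. The new spin
equals $\pm1$ with probability $e^{\pm\vartheta}/(2\cosh\vartheta)$, where
$\vartheta$ is affine in $h$ with slope at most $B/(N-1)$.

\paragraph{Proof of Theorem~\ref{thm:law}(a).}
Compare the runs at $h$ and at $-h$. A spin has variance at most $1$, so each
update contributes at most $\frac12(2Bh/(N-1))^2$ to their relative entropy,
and the total is at most $Ch^2T/N$. Let $p_\pm=\Pr(\pm m>0)$ for the sample at
$h$, and let $\ell=\logit\qchain=\log(p_+/p_-)$. For a symmetric rule,
reversing $h$ exchanges $p_+$ and $p_-$. Relative entropy does not increase
when we keep only the sign of $m$, so
\[
 (p_++p_-)\,\ell\tanh(\ell/2)=(p_+-p_-)\log\frac{p_+}{p_-}\le\frac{Ch^2T}N .
\]
The last update takes each value with probability at least $\kappa$, and at
most one value gives $m=0$. Hence $p_++p_-\ge\kappa$. For $T\le N$, it follows
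that $\ell$ is bounded, and then that $\ell^2\le Ch^2T/N$. Dividing by
Eq.~\eqref{eq:qeq} gives the claim. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
The mean of $\sign m$ under $\pi$ is close to $\tanh(\lambda h)$, which has a
pole at $h_*=\mathrm i\pi/(2\lambda)$. We show that a short run cannot imitate
this pole.

Let $\chi(h)$ be the mean of $\sign m$ for the sample, and extend the
probabilities of the updates to complex $h$ in the disc $|h|\le2+2|h_*|$. There
$|\operatorname{Im}\vartheta|\le C/N$. The moduli of the two probabilities of an
update add up to
\[
 \frac{\cosh(\operatorname{Re}\vartheta)}{|\cosh\vartheta|}
 \le\frac1{\cos(\operatorname{Im}\vartheta)}\le e^{C/N^2}.
\]
We sum over the $NT$ updates, from the last to the first, and then average over
the start and the rule's random numbers. This shows that $\chi$ is analytic on
the disc, with $|\chi|\le e^{CT/N}$. Put
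\[
 \Xi(h)=\chi(h)\cosh(\lambda h)-\sinh(\lambda h).
\]
Then $|\Xi|\le Ce^{CT/N}$ on the disc, and $|\Xi(h_*)|=1$. On $[-1,1]$, the
hypothesis and Eq.~\eqref{eq:qeq} give $\chi(h)=\tanh(\lambda h)+O(\eps+\delta)$,
so $|\Xi|\le C\eps$.

The two-constants theorem \citep[Section~4.3]{ransford1995} says that a bounded
analytic function whose boundary values are at most $M_1$ on a set of harmonic
measure $\tau$, seen from a given point, and at most $M_2$ elsewhere, is at
most $M_1^\tau M_2^{1-\tau}$ in modulus at that point. We apply it at $h_*$ in
the disc slit along $[-1,1]$. The harmonic measure $\tau\in(0,1)$ of the slit
depends only on $\beta$, and
\[
 1\le(C\eps)^\tau\big(Ce^{CT/N}\big)^{1-\tau}.
\]
Thus $T/N\ge\kappa\log(1/\eps)-C$, which proves the theorem for a small enough
$\eps_0$. \qed

\end{document}
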